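# How Often Can Labels Switch Between Helping and Hurting in Open-World Semi-Supervised Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the graph model of open-world semi-supervised learning, labels on known classes enter through a weight $\delta$. Existing theory decides whether they help by differentiating the K-means measure at $\delta=0$. We ask how often the answer can reverse as $\delta$ grows. Without further assumptions there is no limit: one known class can steer the novel data through any prescribed sequence of balanced two-way clusterings, at any prescribed weights. Among weights where the spectral gap is at least $\gamma$ and the class means have not collapsed, we prove that there are $O\big(\frac{\log(1/\epsilon)}{\gamma\epsilon}\big)$ reversals of size $\epsilon$. The bound is independent of the size of the graph and of the range of $\delta$. It is optimal, including the logarithm, whenever $\epsilon$ is at least a fixed power of $\gamma$. The matching examples have three classes and keep their spectral gap at every weight.

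## 1 Introduction

Open-world semi-supervised learning clusters data from known and novel classes, using labels for the known classes only [2]. Sun, Shi and Li [1] model the labels as extra edges, scaled by a weight $\delta$, in an augmentation graph. Their method, Spectral Open-world Representation Learning (SORL), returns the top-$k$ spectral embedding of this graph. They expand the K-means measure of the embedding to first order at $\delta=0$ and obtain a condition under which labels help.

**Motivation.** A derivative at zero describes only very weak supervision, while in training $\delta$ is a free parameter. One might expect labels to help up to some best weight and to hurt beyond it. We test this expectation by asking: *how many times can additional weight on the same correct labels switch between helping and hurting?*

**Theoretical significance.** We prove three results.

- One known class can produce any sequence of balanced two-way clusterings of the novel data (Theorem 4.1).
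- With spectral gap $\gamma$ and non-collapsed class means, there are $O\big(\frac{\log(1/\epsilon)}{\gamma\epsilon}\big)$ reversals of size $\epsilon$ on the whole half-line $\delta\ge0$ (Theorem 4.2).
- This order is attained for $\epsilon\ge\gamma^{O(1)}$, on graphs whose gap never closes (Theorem 4.3).

The upper bound does not follow by integrating a local perturbation estimate, because the representation can travel an arbitrarily long distance at a fixed gap. We instead express clustering quality through derivatives of eigenvalues, and show that labels can raise eigenvalues only by a bounded total amount.

**Practical significance.** A search for $\delta$ that assumes a single optimum can fail, even with exact optimization and correct labels. On the other hand, a spectral gap limits the number of ranges of $\delta$ with materially different clustering quality, however large the graph is.

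## 2 Problem Setup

We use the model of [1].

**Data setup.** A natural sample $\bar x\sim\mathcal P$ produces a view $x$ in a finite set $\mathcal X$ with probability $\mathcal T(x|\bar x)$. The unlabeled graph and its degrees are
$$A^{(u)}_{xx'}=\mathbb E_{\bar x\sim\mathcal P}\,\mathcal T(x|\bar x)\mathcal T(x'|\bar x),\qquad w_x=\sum_{x'}A^{(u)}_{xx'}>0 .$$
There are $r$ known classes. The probability vector $\mathfrak l_c$ is the law of a view of a labeled sample from class $c$. At label weight $\delta\ge0$,
$$A(\delta)=A^{(u)}+\delta\sum_{c=1}^r\mathfrak l_c\mathfrak l_c^\top,\qquad D(\delta)=\operatorname{diag}\Big(w+\delta\sum_{c=1}^r\mathfrak l_c\Big).$$
The matrix $\tilde A(\delta)=D(\delta)^{-1/2}A(\delta)D(\delta)^{-1/2}$ has eigenvalues $1=\lambda_1(\delta)\ge\lambda_2(\delta)\ge\dots\ge0$. Let $\tilde A_k(\delta)$ be its truncation to the top $k$ eigenvalues.

**Learning target.** The SORL features $z_x\in\mathbb R^k$ are the rows of a matrix $Z$ with
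$$ZZ^\top=D(\delta)^{-1/2}\tilde A_k(\delta)D(\delta)^{-1/2}.$$
The views are partitioned into true classes. Let $\boldsymbol\mu_{\pi(x)}$ be the $w$-weighted mean feature of the class of $x$, and let $\boldsymbol\mu$ be the overall mean. Define
$$\mathcal M_{\rm intra}=\sum_xw_x\|z_x-\boldsymbol\mu_{\pi(x)}\|^2,\qquad \mathcal M_{\rm inter}=\sum_xw_x\|\boldsymbol\mu_{\pi(x)}-\boldsymbol\mu\|^2,\qquad \mathcal M_{kms}=\frac{\mathcal M_{\rm intra}}{\mathcal M_{\rm inter}}.$$
Smaller values of $\mathcal M_{kms}$ are better. For equal degrees, the case analyzed in [1], this is their K-means measure.

**Theoretical analysis goal.** Fix $\gamma,\beta\in(0,1]$. A weight $\delta$ is **admissible** if
$$\lambda_k(\delta)-\lambda_{k+1}(\delta)\ge\gamma\qquad\text{and}\qquad\mathcal M_{\rm inter}(\delta)\ge\beta k .$$
The first condition makes $ZZ^\top$ well defined. The second keeps the denominator of $\mathcal M_{kms}$ away from zero.

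An **$\epsilon$-reversal** is a triple of admissible weights $\delta<\delta'<\delta''$ with
$$\mathcal M_{kms}(\delta')\ge\max\{\mathcal M_{kms}(\delta),\mathcal M_{kms}(\delta'')\}+\epsilon .$$
Thus more supervision first hurts and then helps. We study $\mathrm{Rev}_\epsilon$, the largest number of $\epsilon$-reversals whose intervals $(\delta,\delta'')$ are disjoint. Nothing is assumed about weights outside these triples.

## 3 A Spectral Approach to the Whole Label Path

### 3.1 A Matrix Pencil Formulation

Write $D_0=D(0)$ and $M=\tilde A(0)$, and set
$$B=D_0^{-1/2}\Big(\sum_c\mathfrak l_c\mathfrak l_c^\top\Big)D_0^{-1/2},\qquad E=D_0^{-1}\operatorname{diag}\Big(\sum_c\mathfrak l_c\Big),\qquad S_\delta=(I+\delta E)^{-1/2}.$$
Then $\tilde A(\delta)=S_\delta(M+\delta B)S_\delta$. The weighted Gram matrix of the features is
$$K(\delta)=D_0^{1/2}ZZ^\top D_0^{1/2}=S_\delta\tilde A_k(\delta)S_\delta .$$
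Let $H$ be the orthogonal projection onto the span of the vectors $\sqrt w\,1_\pi$, one for each class $\pi$. Let $H_0$ be the projection onto $\sqrt w$. As in [1],
$$\mathcal M_{\rm intra}=\operatorname{Tr}((I-H)K),\qquad\mathcal M_{\rm inter}=\operatorname{Tr}((H-H_0)K).\tag{1}$$

Labels have two effects. The added edges $B$ have rank at most $r$. The added degrees $E$ may have full rank, but they only push eigenvalues down. The following form of a known inertia principle [11, 12] exploits this difference. Here $n_+$ counts positive eigenvalues.

**Lemma 3.1.** *For symmetric matrices $X,Y$ and any $\delta_0<\dots<\delta_n$,*
$$\sum_{i=1}^n\big(n_+(X+\delta_iY)-n_+(X+\delta_{i-1}Y)\big)_+\le n_+(Y).$$

Take $X=M-\theta I$ and $Y=B-\theta E$ with $\theta\ge0$. The lemma shows that the number of eigenvalues of $\tilde A(\delta)$ above $\theta$ increases at most $r$ times along the entire path.

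### 3.2 From Eigenvalues to Representations

Clustering depends on eigenvectors, which Lemma 3.1 does not directly control. The next theorem bridges this gap at a logarithmic cost.

**Theorem 3.2.** *Let $0\le\delta_0<\dots<\delta_n$ satisfy $\lambda_k(\delta_i)-\lambda_{k+1}(\delta_i)\ge\gamma$ for all $i$. For every symmetric $W$ with operator norm at most $1$ and every integer $d\ge1$,*
$$\sum_{i=1}^n\big|\operatorname{Tr}(WK(\delta_i))-\operatorname{Tr}(WK(\delta_{i-1}))\big|\le\frac{8d(k+2r)}{\gamma}+8kn2^{-d}.$$
*In particular, the sum is $O\big(\frac{k+2r}{\gamma}\log(2+\gamma n)\big)$.*

*Proof (sketch).* Replace $M$ by $M+sW$. Then $\operatorname{Tr}(WK)$ is the derivative at $s=0$ of $\frac12\sum_{j\le k}\lambda_j^2$. For each small real $s$, Lemma 3.1 bounds the variation of this sum in $\delta$. The gap makes the sum analytic in $s$, so Bernstein's inequality transfers the bound to its derivative. The full proof is in Appendix A.

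## 4 Theoretical Analysis

### 4.1 An Illustrative Example

**Data design.** Let cubes be the known class. The novel images are spheres and cylinders, each red or blue, in equal proportions. Their true class is their shape. We would like the representation to group them by shape at one weight, by color at a larger weight, by shape again at the next, and so on. Any such schedule is possible.

**Theorem 4.1 (Steering).** *Let $\Omega$ be a finite set of equally likely novel images, and let $\chi_1,\dots,\chi_n:\Omega\to\{\pm1\}$ have mean zero. Take $r=1$ and $k=3$.*

*(a) For any $0\le\delta_1<\dots<\delta_n$, there is an augmentation graph with the following property. At weight $\delta_i$, the unaugmented novel images have exactly two distinct feature vectors, and $\chi_i$ determines which one each image has.*

*(b) If the weights may be chosen, one can also have $\lambda_3(\delta_i)-\lambda_4(\delta_i)\ge1/(50n)$ for every $i$.*

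**Insights.** By part (a), novel-class accuracy on the unaugmented images can alternate between 100% and 50% arbitrarily often inside any interval of weights. The mechanism is degree normalization. A novel view $x$ that is weakly connected to the labeled class loses its influence once $\delta\mathfrak l_x\gg w_x$. Increasing $\delta$ can therefore suppress evidence for shape and evidence for color in turn. The proof is in Appendix B.

### 4.2 Main Theory

In the example, many reversals come with a small gap. Our main results quantify this trade-off.

**Theorem 4.2 (Upper bound).** *For $\epsilon\in(0,1]$, put*
$$\mathcal J=\frac{16(1+2r/k)}{\beta^2\gamma\epsilon}\Big\lceil\log_2\frac{32}{\beta^2\epsilon}\Big\rceil .$$
*For every augmentation graph and every partition into classes, $\mathrm{Rev}_\epsilon\le\mathcal J/2$. Moreover, the admissible weights split into at most $\mathcal J+1$ consecutive groups, within each of which any two values of $\mathcal M_{kms}$ differ by less than $\epsilon$.*

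**Theorem 4.3 (Lower bound).** *There is an absolute constant $c>0$ such that the following holds for all $\gamma,\epsilon\in(0,c]$. Some augmentation graph with equal degrees, one known class and two novel classes satisfies $\lambda_3(\delta)-\lambda_4(\delta)\ge\gamma$ for every $\delta\ge0$ and, with $k=3$ and $\beta=1/8$,*
$$\mathrm{Rev}_\epsilon\ge\frac{c}{\gamma\epsilon}\log\min\Big\{\frac1\epsilon,\frac1\gamma\Big\}.$$

The proofs are in Appendices A and C.

**Implications.** Fix $p\ge1$ and take $r=1$, $k=3$, $\beta=1/8$. For $\gamma\le c$ and $\gamma^p\le\epsilon\le c$, the worst case over all instances is
$$\mathrm{Rev}_\epsilon=\Theta_p\Big(\frac{\log(1/\epsilon)}{\gamma\epsilon}\Big).$$
When $k\ge r$ and $\beta$ is fixed, the upper bound is also independent of the feature dimension and the number of classes. Theorem 4.3 shows that reversals need not come from eigenvalues crossing the cutoff $k$, since they persist when the gap stays open.

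## 5 Related Work

**Theory for open-world learning.** The augmentation graph and its spectral loss are due to HaoChen et al. [3]. Sun et al. added labels for novel class discovery [4] and for the open-world setting [1]. The closest result to ours is Theorem 4.2 of [1], an expansion at $\delta=0$. Cui et al. [5] bound linear-probe error for convex combinations of normalized supervised and unsupervised graphs. Oberman [6] proves sample rates for augmentation-graph regularization. Li et al. [7] observe experimentally that supervision can hurt novel class discovery. To our knowledge, reversals along the label path have not been counted before.

**Hyperparameter paths.** Balcan and Sharma [8] and Du, Huang and Sharma [9] study oscillation of the loss in graph-based semi-supervised learning. The latter bound the number of changes for label propagation by a polynomial in the graph size, and construct linearly many. Theorem 4.2 concerns spectral representations and does not involve the graph size. The contrast between complicated exact paths and short approximate ones is familiar from the Lasso [10].

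**Spectral perturbation theory.** Lemma 3.1 is a Krein-signature count. See Nakatsukasa and Noferini [11, Theorem 12] and Kollár and Miller [12] for closely related statements. Writing an observable as an eigenvalue derivative is the Hellmann–Feynman device. Work on adiabatic computation bounds the length of gapped eigenpaths using derivatives of the matrix [13, 14]. In our setting, $k$, $r$ and $\gamma$ do not bound that length (Remark C.1). The logarithm in Theorem 4.3 comes from the classical growth of triangular truncation on the Hilbert matrix [18]. Our contribution there is to realize this growth in the K-means measure of a graph with nonnegative weights.

## 6 Conclusion

The effect of correct labels can reverse arbitrarily often, and the spectral gap controls the number of substantial reversals. Two limitations remain.

- When $\epsilon$ is smaller than every power of $\gamma$, our bounds differ by the factor $\log(1/\epsilon)/\log(1/\gamma)$. Theorem 3.2 is still sharp there (Remark C.1), so a better upper bound would have to use the special form of (1).
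- The examples are worst cases. Those in Theorems 4.1(b) and 4.3 use a very wide range of weights, and we make no claim about how often reversals occur on natural data.

# Appendix

## A Technical Details for the Upper Bounds

### A.1 Proof of Lemma 3.1

By Rellich's theorem [15], $X+\delta Y$ has real-analytic eigenvalue branches $\mu_j(\delta)$ with analytic orthonormal eigenvectors $v_j(\delta)$. Each branch has finitely many critical values on $[\delta_0,\delta_n]$. Choose $t>0$ that is not one of these values and is smaller than every positive eigenvalue of every $X+\delta_iY$.

If $n_+$ increases by $m$ from $\delta_{i-1}$ to $\delta_i$, at least $m$ branches cross $t$ with positive slope inside that interval. Collect the eigenvector $v$ at each such crossing. It satisfies $v^\top Yv=\mu_j'>0$.

We claim that distinct collected vectors $v,\hat v$ satisfy $\hat v^\top Yv=0$. If they occur at different weights, their eigenvalue equations give $(\delta-\hat\delta)\hat v^\top Yv=0$. If they occur at the same weight, they are orthogonal. Differentiating $(X+\delta Y-\mu_j)v_j=0$ and multiplying by $\hat v^\top$ then gives the claim.

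The collected vectors are therefore independent, and $Y$ is positive definite on their span. So there are at most $n_+(Y)$ of them. ∎

### A.2 Proof of Theorem 3.2

Put $\rho=\gamma/4$, $W_i=S_{\delta_i}WS_{\delta_i}$ and $X_i(s)=\tilde A(\delta_i)+sW_i$. Note that $\|W_i\|\le1$.

**Complex $s$.** Let $|s|\le\rho$, and consider the vertical line through the midpoint of the gap of $X_i(0)$. At height $t$, the resolvent of $X_i(0)$ has norm at most $(\gamma^2/4+t^2)^{-1/2}$. By a Neumann series, the resolvent of $X_i(s)$ obeys twice this bound.

The Riesz projection $P_i(s)$ for the spectrum to the right of the line is therefore analytic and has rank $k$. The resolvent identity gives
$$\|P_i(s)-P_i(0)\|\le\frac1{2\pi}\int_{\mathbb R}\frac{2|s|\,dt}{\gamma^2/4+t^2}=\frac{2|s|}\gamma\le\frac12 .$$
Let $\Psi_i(s)=\frac12\operatorname{Tr}(X_i(s)^2P_i(s))$. The derivative $P_i'$ is off-diagonal with respect to $P_i$, and $X_i$ commutes with $P_i$. Hence $\Psi_i'=\operatorname{Tr}(W_iX_iP_i)$, which gives
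$$\Psi_i'(0)=\operatorname{Tr}(WK(\delta_i)),\qquad|\Psi_i'(s)|\le k\cdot\tfrac54\cdot\tfrac32\le2k .$$

**Real $s$.** For $s\in[-\rho,\rho]$, the top $k$ eigenvalues of $X_i(s)$ lie in $(0,5/4]$. Let $\nu_i(\theta)$ count its eigenvalues above $\theta$. Then
$$\Psi_i(s)=\int_0^{5/4}\theta\min\{k,\nu_i(\theta)\}\,d\theta\in[0,k].$$
By Sylvester's law of inertia,
$$\nu_i(\theta)=n_+\big(M+sW-\theta I+\delta_i(B-\theta E)\big).$$
Since $n_+(B-\theta E)\le r$, Lemma 3.1 gives $\sum_i(\Psi_i(s)-\Psi_{i-1}(s))_+\le\frac{25}{32}r$. The total decrease exceeds the total increase by at most $k$, so
$$\sum_i|\Psi_i(s)-\Psi_{i-1}(s)|\le k+2r .$$

**The derivative.** Choose signs $\sigma_i$ so that, for $h=\sum_i\sigma_i(\Psi_i-\Psi_{i-1})$, the sum in the theorem equals $h'(0)$. We have $|h|\le k+2r$ on $[-\rho,\rho]$, and $|h'|\le4kn$ on the disc $|s|\le\rho$.

By Cauchy's estimate, the $j$-th Taylor coefficient of $h$ has modulus at most $4kn\rho^{1-j}/j$ for $j\ge1$. So the degree-$d$ Taylor polynomial differs from $h$ by at most $4kn\rho2^{-d}/d$ on $[-\rho/2,\rho/2]$.

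Bernstein's inequality [16] states that a polynomial of degree $d$ bounded by $m$ on $[-\rho/2,\rho/2]$ has derivative at most $2dm/\rho$ at zero. Thus
$$h'(0)\le\frac{2d}\rho\Big(k+2r+\frac{4kn\rho2^{-d}}d\Big)=\frac{8d(k+2r)}\gamma+8kn2^{-d}.$$
For the last assertion, take $d=\lceil\log_2(2+\gamma n)\rceil$. ∎

### A.3 Proof of Theorem 4.2

We have $\mathcal M_{\rm intra}+\mathcal M_{\rm inter}\le\operatorname{Tr}K\le k$. Hence $\mathcal M_{kms}\le1/\beta-1$ at admissible weights. The increments between two such weights satisfy
$$|\Delta\mathcal M_{kms}|\le\frac{|\Delta\mathcal M_{\rm intra}|+(1/\beta-1)|\Delta\mathcal M_{\rm inter}|}{\beta k}.$$

Call a pair of admissible weights a *jump* if its values of $\mathcal M_{kms}$ differ by at least $\epsilon$. Take $m$ jumps with disjoint open intervals. Apply Theorem 3.2 to their endpoints, once for each projection in (1). This gives
$$m\epsilon\le\frac1{\beta^2k}\Big(\frac{8d(k+2r)}\gamma+16km2^{-d}\Big).$$
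For $d=\lceil\log_2(32/(\beta^2\epsilon))\rceil$, the second term contributes at most $m\epsilon/2$. So $m\le\mathcal J$. Each reversal contains two jumps, which proves the first claim.

For the second claim, group the admissible weights $\delta$ by the largest number of disjoint jumps in $[0,\delta]$. This number is nondecreasing in $\delta$ and strictly increases across every jump. ∎

## B Technical Details for the Illustrative Example

### B.1 Notation

Let $\Omega$ be a finite probability space with inner product $\langle f,g\rangle=\mathbb Efg$. Write $f^{\otimes2}$ for the operator $g\mapsto\langle f,g\rangle f$, and put $J=1^{\otimes2}$. The kernel of an operator $V$ is defined by $(Vf)(\omega)=\mathbb E_{\omega'}V(\omega,\omega')f(\omega')$.

An operator is *completely positive* (CP) if it is a sum of terms $\phi^{\otimes2}$ with $\phi\ge0$. We use three kinds.

- **(C1)** Conditional expectations are CP, as one sees by taking normalized indicators for $\phi$.
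- **(C2)** If $|f|\le g$, then $g^{\otimes2}+f^{\otimes2}=\frac12(g+f)^{\otimes2}+\frac12(g-f)^{\otimes2}$ is CP.
- **(C3)** If $V$ is symmetric, $V1=0$, and its kernel is at least $-b$, then $b(I+J)+V$ is CP (cf. [19]). Indeed, its quadratic form is $\frac12\mathbb E\big[(b+V(\omega,\omega'))(f(\omega)+f(\omega'))^2\big]$.

### B.2 From Operators to Augmentation Graphs

Fix $a=0.9$ and a mean-zero class function $y:\Omega\to\{\pm1\}$. Take CP operators $\Delta_0,\dots,\Delta_m$ with $(aI+\sum_t\Delta_t)1=1$. Take numbers $\tau_0=0$ and $\tau_1,\dots,\tau_m\in(0,1)$. We build an instance as follows.

**Novel views.** Write each $\Delta_t$ as a sum of nonzero terms $\phi_x^{\otimes2}$ with $\phi_x\ge0$. By halving and duplicating, arrange the terms in identical pairs. Each term is a view $x$ with $\tau_x=\tau_t$. One view of each pair belongs to each of the two novel classes.

For each $\omega$, add an *unaugmented view* of class $y(\omega)$, with $\phi_x=\sqrt{a/\Pr(\omega)}\,1_\omega$ and $\tau_x=0$. The terms of these views sum to $aI$.

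Set $\mathcal T(x|\omega)=\phi_x(\omega)\,\mathbb E\phi_x$. These probabilities sum to one by our assumption on the $\Delta_t$.

**Known class.** Add one labeled sample and one view $x_*$ of its class. This sample produces a novel view $x$ with probability $\mathfrak l_x=\tau_x(\mathbb E\phi_x)^2$, and otherwise produces $x_*$. Let $\mathcal P$ give mass $1/2$ to this sample and mass $1/2$ to $\Omega$.

**The normalized matrix.** Put $s_t(\delta)=1/(1+(1+2\delta)\tau_t)$, and define $s_x$ likewise. A novel view has degree $(\mathbb E\phi_x)^2/(2s_x)$. Therefore
$$\tilde A(\delta)=UU^*+vv^\top,\qquad(Uf)_x=\sqrt{s_x}\,\langle\phi_x,f\rangle,\qquad v=\sqrt{\tfrac12+\delta}\;D(\delta)^{-1/2}\mathfrak l,$$
where $(Uf)_{x_*}=0$. Direct substitution gives
$$U^*U=aI+\sum_ts_t\Delta_t,\qquad U^*v=\sqrt{1+2\delta}\,\sum_ts_t\tau_t\Delta_t1.\tag{2}$$
Also $v_x^2\le\mathfrak l_x$, with equality at $x_*$. Hence $v$ tends to the coordinate vector of $x_*$ as $\max_t\tau_t\to0$, uniformly in $\delta$.

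**Lemma B.1.** *For $0\le t\le m$, let $G_t=aI+\Delta_0+\sum_{t'>t}\Delta_{t'}$. Take $k=3$ and $\tau_t=\rho^{2t}$ for $t\ge1$, and let $\rho\to0$.*

*(i) Uniformly in $\delta\ge0$, the eigenvalues of $\tilde A(\delta)$ are within $o(1)$ of those of $1\oplus G\oplus0$, for some $G$ on the polygonal path through $G_0,\dots,G_m$.*

*(ii) Suppose $G_t$ has leading eigenvalues $\mu_1\ge\mu_2>\mu_3$, with orthonormal eigenvectors $\psi_1,\psi_2$ for the first two. At $\delta=\rho^{-2t-1}$, we have $\lambda_3-\lambda_4\to\mu_2-\mu_3$ and*
$$\mathcal M_{\rm inter}\to\sum_{j=1}^2\Big(\tfrac12\mu_j^2\langle\psi_j,1\rangle^2+a^2\langle\psi_j,y\rangle^2\Big),$$
$$\mathcal M_{\rm intra}+\mathcal M_{\rm inter}\to\sum_{j=1}^2\Big(\mu_j-\tfrac12\mu_j^2\langle\psi_j,1\rangle^2\Big).$$

*Proof.* For each $\delta$, at most one $t\ge1$ has $(1+2\delta)\tau_t\in(\rho,1/\rho]$. Indices where this quantity is larger have $s_t\le\rho$, and indices where it is smaller have $s_t\ge1-\rho$. So $U^*U$ is within $O(\rho)$ of the path. Together with the limit of $v$, this proves (i).

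At $\delta=\rho^{-2t-1}$, we have $U^*U\to G_t$. The eigenvalues of $G_t$ are at most $1$, so the gap has the stated limit. The diagonal of $S_\delta$ tends to $0$ at $x_*$ and at the views of $\Delta_1,\dots,\Delta_t$, and to $1$ elsewhere. Writing $U$ for its own limit, we get
$$K\to\sum_{j\le2}(U\psi_j)(U\psi_j)^\top,\qquad\|U\psi_j\|^2=\mu_j.$$

In the limit, $w_x=\frac12(\mathbb E\phi_x)^2$ on novel views, and each novel class $\pi_\pm$ has mass $1/4$. The surviving views of $\pi_\pm$ satisfy $\sum_x\phi_x\mathbb E\phi_x=\frac12(G_t1\pm ay)$. So the inner product of $U\psi_j$ with the unit vector $2\sqrt w\,1_{\pi_\pm}$ is
$$\big(\mu_j\langle\psi_j,1\rangle\pm a\langle\psi_j,y\rangle\big)/\sqrt2.$$
Its inner product with $\sqrt w$ is $\mu_j\langle\psi_j,1\rangle/\sqrt2$. Substituting into (1) proves (ii). ∎

### B.3 Proof of Theorem 4.1

In both constructions, every $\Delta_t1$ is constant. By (2), $U(1^\perp)$ is then invariant under $\tilde A(\delta)$ and carries the spectrum of $U^*U$ on $1^\perp$. The two remaining nonzero eigenvalues belong to $\operatorname{span}(U1,v)$, and their features are constant on unaugmented views. The feature given by $U\chi_i$ is proportional to $\chi_i$ on those views.

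It therefore suffices to check two conditions at $\delta_i$. First, $\chi_i$ spans the top eigenspace of $U^*U$ on $1^\perp$. Second, the two remaining eigenvalues are larger.

**(a)** Choose distinct $\tau_1,\dots,\tau_n>0$. The matrix $(s_t(\delta_j))_{j,t}$ is a rescaled Cauchy matrix, so it is invertible. Choose $c_{ti}$ with $\sum_ts_t(\delta_j)c_{ti}=1[i=j]$. Set $\Delta_0=0$ and
$$\Delta_t=\frac1{20n}\Big(I+J+\kappa\sum_ic_{ti}\chi_i^{\otimes2}\Big).$$
By (C3), these operators are CP for small $\kappa>0$.

At $\delta_i$, the restriction of $U^*U$ to $1^\perp$ is a scalar at most $0.95$, plus $\frac\kappa{20n}\chi_i^{\otimes2}$. The Gram matrix of $(U1,v)$ tends to the identity as $\max_t\tau_t\to0$, uniformly in $\kappa$. Both conditions hold if we take the $\tau_t$ small and then $\kappa$ small.

**(b)** Put $\eta=1/(40n)$ and
$$G_t=aI+2\eta(n-t)(I+J)+\eta\chi_{t+1}^{\otimes2},\qquad0\le t<n .$$
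Then $G_01=1$. By (C3), $\Delta_0=G_{n-1}-aI$ and all $\Delta_t=G_{t-1}-G_t$ are CP. The top two eigenvectors of $G_t$ are $1$ and $\chi_{t+1}$, and each of their eigenvalues exceeds the next by at least $\eta$. Lemma B.1 gives both conditions and the gap, with $\delta_{t+1}=\rho^{-2t-1}$ and $\rho$ small. ∎

## C Technical Details for the Lower Bound

We prove Theorem 4.3 by constructing a sequence of operators for Lemma B.1. It consists of $T$ cycles. In each cycle, the K-means measure makes order $n$ oscillations of size $(\log q)/n$. The parameters are integers $8\le q\le T$ and $\ell\ge1$, with $n=2q\ell$.

### C.1 An Oscillating Sequence of Vectors

Divide $\{1,\dots,n\}$ into $q$ consecutive blocks of length $2\ell$. Let $o_s$ and $o_s'$ be the unit-length indicators of the odd and the even indices in block $s$. Let $P_F$ be the projection onto the span of these $2q$ vectors, and define
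$$F=\frac1{3\pi}\sum_{s\ne t}\frac{o_s{o_t'}^{\top}+o_t'o_s^\top}{s-t}.$$
Hilbert's inequality [17] states that the matrix with entries $1/(s-t)$ and zero diagonal has norm at most $\pi$. So $\|F\|\le1/3$.

Let $\mathbf 1_i$ be the indicator of $\{1,\dots,i\}$. For $i$ in block $s$,
$$\mathbf 1_i^\top F\mathbf 1_i-\mathbf 1_{i-1}^\top F\mathbf 1_{i-1}=2\sum_{j<i}F_{ij}=(-1)^{i+1}\frac2{3\pi}\sum_{j=1}^{s-1}\frac1j.\tag{3}$$

The function $u^2/(1+u)$ increases from $1/2$ to $4/3$ on $[1,2]$. Hence there is a matrix $Q$, a function of $F$, with
$$I\preceq Q\preceq2I,\qquad Q^2(I+Q)^{-1}=I+F.$$
Put $R=Q^{-1}$ and $\Gamma=I+Q$. On $\ker F$, the matrix $R$ equals $r_0=(\sqrt5-1)/2$. So $R-r_0I=P_F(R-r_0I)P_F$, and this matrix has norm at most $1/2$.

Let $g=\mathbf 1_n^\top\Gamma\mathbf 1_n/n\in[2,3]$ and $\kappa=2/(2g-1)\in[2/5,2/3]$. Define
$$\xi_i=\sqrt{\kappa/n}\;\Gamma^{-1/2}\mathbf 1_i,\qquad\mathbf x_i=Q\xi_i,\qquad\alpha=-\Gamma\xi_n .$$
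These choices give
$$\|\alpha\|^2=1+\frac\kappa2\le\frac43,\qquad\|\mathbf x_i\|^2=\frac\kappa n\,\mathbf 1_i^\top(I+F)\mathbf 1_i<1.\tag{4}$$

Let $u_1,\dots,u_n$ be the Gram–Schmidt orthonormalization of $\xi_1,\dots,\xi_n$, and put $\alpha_j=u_j^\top\alpha$. The vector $\Gamma(\xi_n-\xi_i)$ is orthogonal to $\xi_1,\dots,\xi_i$, and $\alpha+\mathbf x_i=-\xi_i-\Gamma(\xi_n-\xi_i)$. Consequently,
$$\alpha_j+u_j^\top\mathbf x_i=-u_j^\top\xi_i\quad(j\le i),\qquad-\alpha^\top\xi_i=\kappa i/n.\tag{5}$$

### C.2 The Operators

Define a probability vector by
$$p_j=\frac13\Big(\frac1n+\frac{\alpha_j^2}{\|\alpha\|^2}+\frac{\|P_Fu_j\|^2}{2q}\Big).$$
Then $\alpha_j^2\le4p_j$ and $\|P_Fu_j\|^2\le6qp_j$.

Let $\Omega$ consist of triples $(y,j,\zeta)$ with independent coordinates, where $y$ and $\zeta$ are uniform signs and $j$ has law $p$. Identify $u_j$ with the function $\zeta1_j/\sqrt{p_j}$, where $1_j$ indicates that the middle coordinate is $j$. This identifies $\mathbb R^n$ isometrically with a subspace $\mathcal U\subset L^2(\Omega)$.

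Let $\mathcal E$ be the space of functions of $j$. Let $P_0$ be the conditional expectation given $(j,\zeta)$, which projects onto $\mathcal U\oplus\mathcal E$. Put $\mathcal O=\mathbb Ry\oplus\mathcal U$ and $\mathcal N=(\mathcal O\oplus\mathcal E)^\perp$. All operators below preserve $\mathcal O$, $\mathcal E$ and $\mathcal N$.

Set
$$g_j=|u_j|+2\sqrt{p_j},\qquad C_j^\pm=g_j^{\otimes2}+(u_j\pm\alpha_jy)^{\otimes2}.$$
The operators $C_j^\pm$ are CP by (C2). Since $\sum_j\sqrt{p_j}\,|u_j|=1$, the sum $\sum_jg_j^{\otimes2}$ equals the projection onto $\mathcal E$ plus $8J$.

Let $\eta=1/(400T)$. A **cycle** subtracts the following CP operators in order:

- $n$ *forward steps* $\eta(C_j^++\frac\kappa nP_0)$, for $j=1,\dots,n$;
- one *reset* $\eta\sum_jC_j^-$.

By (4), their sum is $\eta\Lambda$, where $\Lambda=(2+\kappa)(P_0+y^{\otimes2})+16J$.

We start from $G_0=G_{\rm end}+T\eta\Lambda$ and perform $T$ cycles, ending at
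$$G_{\rm end}=aI+b(I+J)+V+\eta r_0(J+y^{\otimes2}).$$
Here $V$ equals $-\eta(R-r_0I)$ on $\mathcal U$ and zero on $\mathcal U^\perp$. Choose $b$ so that $G_01=1$, that is,
$$a+2b+\eta r_0+T\eta(18+\kappa)=1.$$
This gives $b\ge1/40$. The kernel of $V$ is bounded in absolute value by
$$\max_{j,j'}\frac\eta2\cdot\frac{\|P_Fu_j\|\,\|P_Fu_{j'}\|}{\sqrt{p_jp_{j'}}}\le3q\eta<b .$$
Also, $J+y^{\otimes2}$ is the conditional expectation given $y$. By (C1) and (C3), $\Delta_0=G_{\rm end}-aI$ is CP, so Lemma B.1 applies.

### C.3 Eigenvectors and the Spectral Gap

Consider the cycle that starts at $G_{\rm end}+T'\eta\Lambda$, where $1\le T'\le T$. During this cycle, write
$$G=\sigma I-\eta L,\qquad\sigma=a+b+\eta r_0+T'\eta(2+\kappa).$$
Let $L_i$ be the value of $L$ after $i$ forward steps. Initially:

- $L_0y=0$, and $L_0=R$ on $\mathcal U$;
- $L_0=r_0I$ on $\mathcal E\cap1^\perp$;
- $L_0\succeq(r_0+2+\kappa)I$ on $\mathcal N$.

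**First eigenvector.** Since $L$ only increases, $G\preceq\sigma I$ as a quadratic form on $1^\perp$. Throughout the cycle,
$$\langle1,G1\rangle\ge\sigma+b-\eta(2+\kappa)\ge\sigma+1/100.$$
So the top eigenvalue $\mu$ is simple and exceeds all others by at least $1/100$. Its unit eigenvector $\psi$ lies in $\mathcal E$.

**Second eigenvector.** Using $R\mathbf x_i=\xi_i\in\operatorname{span}(u_1,\dots,u_i)$ and (5),
$$L_i(y+\mathbf x_i)=\xi_i+\frac{\kappa i}n\mathbf x_i-\sum_{j\le i}(u_j^\top\xi_i)(u_j+\alpha_jy)=\frac{\kappa i}n(y+\mathbf x_i).$$
On $\{1,y\}^\perp$, the quadratic form of $L_i$ is at least $\frac12+\frac{\kappa i}n$. By the min–max principle, $y+\mathbf x_i$ is the second eigenvector of $G$. Its eigenvalue is $\lambda=\sigma-\eta\kappa i/n$.

**Gap during a forward step.** On the segment from $L_{i-1}$ to $L_i$, the least eigenvalue on $\mathcal O$ is at most $\kappa i/n$. The form on $\{1,y\}^\perp$ is at least $\frac12+\kappa(i-1)/n$. These bounds differ by at least $1/3$.

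**Gap during the reset.** After a fraction $s\in[0,1]$ of the reset,
$$\langle y,Ly\rangle=(1+s)\|\alpha\|^2\le1+s+\kappa.$$
On $\{1,y\}^\perp$, the form of $L-L_0$ equals that of $(1+s+\kappa)P_0$. The form of $L$ there is thus at least $\frac32+s+\kappa$.

By min–max again, the second and third eigenvalues of $G$ differ by at least $\eta/3$ along the whole polygonal path. By Lemma B.1(i), for small $\rho$,
$$\inf_{\delta\ge0}\big(\lambda_3(\delta)-\lambda_4(\delta)\big)>\eta/4.\tag{6}$$

### C.4 The K-means Measure

Put $e=\frac12\mu^2\langle\psi,1\rangle^2$. By Lemma B.1(ii), the limiting K-means measure after $i$ forward steps is
$$\mathcal M_i=\frac{\mu+\lambda-e}{e+a^2/(1+\|\mathbf x_i\|^2)}-1.\tag{7}$$
The numerator lies in $[0.9,2]$. The denominator is the limit of $\mathcal M_{\rm inter}$ and lies in $[0.405,1.5]$. In particular, it exceeds $\beta k=3/8$.

We next show that $\mu$ and $e$ change little in one step. For $0<i<n$, let $\chi=1[j\le i]$ and $\bar p=p_1+\dots+p_i$. For $f\in\mathcal E$,
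$$\sum_{j\le i}g_j^{\otimes2}f=\chi f+2\chi\,\mathbb Ef+2\,\mathbb E[\chi f]+4\bar p\,\mathbb Ef .$$
The other terms of $G$ on $\mathcal E$ are multiples of $I$ and $J$. So $\operatorname{span}(1,\chi)$ is invariant. Within one cycle, the entries of $G$ in this basis, and also $\langle1,G1\rangle$, are fixed polynomials in $(\bar p,i/n)$. They have degree at most two and coefficients bounded by an absolute constant.

The two eigenvalues on this span are $\mu$ and some $\mu'\le\mu-1/100$, and
$$\langle\psi,1\rangle^2=\frac{\langle1,G1\rangle-\mu'}{\mu-\mu'}.$$
By the quadratic formula, $\mu$ and $e$ change by $O(p_i+1/n)$ in step $i$, for $1<i<n$. The eigenvalue $\lambda$ changes by $O(1/n)$.

The right side of (7) has bounded derivatives in $\mu$, $\lambda$ and $e$. Its derivative in $\|\mathbf x_i\|^2$ lies between two positive absolute constants. By (3) and (4), there are absolute constants $c_1,c_2>0$ such that, for $i$ in a block $s$ with $q/2<s<q$,
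$$(-1)^{i+1}(\mathcal M_i-\mathcal M_{i-1})\ge\frac{c_1\log q}n-c_2\Big(p_i+\frac1n\Big).$$

These blocks contain at least $n/8$ pairs $(i,i+1)$ with $i$ odd. Fewer than $n/16$ of them have $p_i+p_{i+1}>16/n$. Once $q$ exceeds an absolute constant, each remaining pair gives a rise and then a fall of at least $c_3(\log q)/n$, where $c_3=c_1/2$.

### C.5 Proof of Theorem 4.3

Choose
$$T=\Big\lfloor\frac1{1600\gamma}\Big\rfloor,\qquad q=\min\{T,\lfloor\epsilon^{-1/2}\rfloor\},\qquad\ell=\Big\lfloor\frac{c_3\log q}{4q\epsilon}\Big\rfloor .$$
If $\gamma$ and $\epsilon$ are below a small absolute constant, then $q$ is large enough for C.4. Also $\ell\ge1$, because $1/(q\epsilon)\ge q$. Hence
$$\frac{c_3\log q}{4\epsilon}\le n\le\frac{c_3\log q}{2\epsilon}.$$
The limiting rises and falls are therefore at least $2\epsilon$, and $\eta/4\ge\gamma$. For small $\rho$, (6) and C.4 give at least
$$\frac{Tn}{16}=\Omega\Big(\frac1{\gamma\epsilon}\log\min\Big\{\frac1\epsilon,\frac1\gamma\Big\}\Big)$$
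disjoint $\epsilon$-reversals, with all defining inequalities strict.

It remains to equalize the degrees. Replace $\mathcal P$ and $\mathcal T$ by rational probabilities with the same supports and relative error at most $\iota$. Each entry of $\tilde A(\delta)$ changes by a factor $1+O(\iota)$, uniformly in $\delta$. This matrix is nonnegative with norm one, so it changes by $O(\iota)$ in norm. For small $\iota$, the uniform gap and the finitely many reversals persist.

Now split each view into identical copies, so that all copies have the same degree. This changes neither the nonzero spectrum, nor the features, nor the weighted measures. ∎

**Remark C.1 (Theorem 3.2 is sharp).** Repeat the construction with $\ell=1$ and $Q=r_0^{-1}I$. Then $V=0$, so the restriction $q\le T$ is unnecessary, and $\mathbf x_i=\sqrt{\kappa/n}\,\mathbf 1_i$.

Restricted to the unaugmented views, $U$ is $\sqrt a$ times an isometry. Use this isometry to transfer $F$ to a matrix $W$, extended by zero to the other views. After $i$ forward steps,
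$$\operatorname{Tr}(WK)\to\frac{a\,\mathbf x_i^\top F\mathbf x_i}{1+\|\mathbf x_i\|^2}.$$
By (3), this limit is zero for even $i$ and of order $(\log i)/n$ for odd $i\ge3$. The variation over the $T(n+1)$ steps is thus $\Omega(T\log n)$, with a gap of order $1/T$, for arbitrarily large $n$.

This matches Theorem 3.2 for $k=3$ and $r=1$. It also shows that the length of the path $K(\delta)$ cannot be bounded in terms of $k$, $r$ and $\gamma$.
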